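# Two noisy measurements per curve recover almost every sufficiently smooth functional manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ random curves on an unknown $d$-dimensional manifold in $L^2$, we study manifold learning when each curve is measured only twice, at uniform random times. The errors are i.i.d. with an unknown law and a finite fourth moment. Suppose that the curves have $\beta$ derivatives, the manifold has $k>7d\beta$ derivatives, and the latent density is bounded below on a torus or a convex body. For almost every such manifold, in the sense of prevalence, a level set of a Mahalanobis distance for $(X,X^2)$ contains the support and lies within $O_p(n^{-\kappa(1-7d/k)})$ of the manifold, where $\kappa=\beta/(4\beta+1)$. The generic property responsible is a completeness condition on pointwise products of curves. For isometric manifolds with this property and $k>21d$, we also obtain polynomial rates for the manifold mean and the manifold modes of variation. Over manifolds with this property, no fixed number of measurements per curve improves on $n^{-\kappa}$, and one measurement does not identify the manifold. Finally, we characterize the manifolds on which some fixed number of measurements gives a polynomial Wasserstein rate under general noise. They include landmark warpings of spline templates.

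## 1. Introduction

Functional principal component analysis is widely used for longitudinal studies because it asks little of each subject. Two noisy measurements per curve suffice to estimate the mean, the covariance and the eigenfunctions at polynomial rates [4, 22, 23]. These linear summaries can be misleading when the curves lie on a nonlinear manifold. For that situation Chen and Müller [6] proposed the manifold mean, manifold modes of variation and functional manifold components.

Their procedure reconstructs each curve and then applies a version of ISOMAP [18]. Its theory needs a growing number of measurements per curve, and it assumes that the estimated coordinates are consistent. The later theory of regression on functional manifolds [13] also starts from reconstructed curves. Our question is whether the nonlinear representation can be obtained from the same sparse data as the linear one.

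There are two reasons to expect that it cannot. First, two numbers do not locate a curve on a manifold of dimension greater than two, even when the manifold is known and there is no noise. Recovery results for individual members of analytic families use $d+1$ or $2d+1$ measurements [2]. Second, estimating a manifold under noise of fixed size is a deconvolution problem. For vector data its minimax rate is logarithmic, both for Gaussian noise [9] and for noise of unknown law [5].

We show that neither obstacle is present for a typical manifold of curves, provided that the manifold is much smoother than the curves themselves. The explanation begins with the horseshoe plots that motivated [6], in which one principal component is nearly a quadratic function of another. On a typical functional manifold, every smooth function of the latent coordinates is nearly a linear functional of the curve. This applies in particular to products of principal components, and squaring a single measurement exposes such products. As a result, the second moments of $(1,X,X^2)$ contain enough quadratic equations to determine the manifold. These moments can be estimated from pairs of measurements.

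Let $k$ be the smoothness of the manifold, $\beta$ that of the curves, and $\kappa=\beta/(4\beta+1)$. We assume uniform random times and a latent density bounded below. When $k>7d\beta$, an explicit estimator attains the rate $n^{-\kappa(1-7d/k)}$ for almost every manifold. On the class of manifolds to which this bound applies, one measurement per curve is not enough, and no fixed number of measurements gives an exponent larger than $\kappa$. The number two is therefore optimal on this class, and the exponent is optimal up to the factor $1-7d/k$.

Several ingredients have precedents. The estimator is a regularized Mahalanobis distance [3], equivalently an inverse Christoffel function, and such functions have been used to estimate supports from directly observed points [7, 15]. Moment methods recover finitely parametrized sets from noisy vectors, including algebraic sets [10] and piecewise linear curves [14]. Comparing a function with its square to recover hidden phases goes back to Sayre [17]. Completeness conditions identify latent variable models from three measurements [11]. Finite mixtures are identified from three observations per group under linear independence, and from two under joint irreducibility [21]. We know of no earlier polynomial rate for recovering a nonparametric functional manifold from two measurements per curve.

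Section 2 introduces product completeness and shows that it is generic. The estimates are described in Section 3, and their rates and the lower bounds in Section 4. Section 5 treats isometric and time-warped examples, and Section 6 discusses limitations. Assumptions and proofs are in the Appendices.

## 2. Manifolds of curves and their squares

### 2.1. Preliminaries

Fix integers $d\ge1$, $k\ge2$ and $\beta\ge1$. We write $\|\cdot\|$ for the norm of $L^2=L^2[0,1]$, $H^\beta$ for the Sobolev space on $[0,1]$, and $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. Let
$$\mathcal B=C^k(\mathbb T^d;C[0,1])\cap C(\mathbb T^d;H^\beta),$$
with the larger of the two norms. The random curve is $X=\varphi(\theta)$, where $\varphi\in\mathcal B$ and $\theta$ has law $Q$ on a set $\Theta$. This set is either the whole torus or a convex body. We denote the law of $X$ by $P$, its support by $\mathcal S=\varphi(\Theta)$, and the manifold by $\mathcal M=\varphi(U)$, where $U$ is a fixed neighborhood of $\Theta$. When $\Theta=\mathbb T^d$, the manifold is closed and $\mathcal M=\mathcal S$. All curves belong to the convex set
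$$\mathcal X=\{x:\|x\|_\infty\le B,\ \|x\|_{H^\beta}\le B\}.$$

The geodesic distance $d_g$ is the infimum of $L^2$ lengths of paths in $\mathcal M$. In the *isometric case*, $\Theta$ is a convex body and $D\varphi^*D\varphi=I$ on $U$. The representation map is then $\psi=\varphi^{-1}$. Let $\boldsymbol\mu$ be the mean of $Q$, and let $(\lambda_j,\mathbf e_j)$ be the ordered eigenpairs of its covariance matrix. The manifold mean and modes of [6] are
$$\mu^{\mathcal M}=\varphi(\boldsymbol\mu),\qquad X^{\mathcal M}_{j,\alpha}=\varphi(\boldsymbol\mu+\alpha\lambda_j^{1/2}\mathbf e_j).\tag{2.1}$$

### 2.2. Product completeness

We call $\varphi$ *product complete with exponent $\gamma$* if there is a constant $A$ with the following property. For all complex $g_1,g_2$ in the unit ball of $C^k(\mathbb T^d)$ and all $\eta\in(0,1]$, some complex $b\in L^2$ satisfies $\|b\|\le A\eta^{-\gamma}$ and
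$$\sup_{\theta,\theta'\in\Theta}\left|\frac{g_1(\theta)g_2(\theta')+g_2(\theta)g_1(\theta')}2-\int_0^1 b(t)\varphi(\theta,t)\varphi(\theta',t)\,dt\right|\le\eta.\tag{2.2}$$

A Borel subset of $\mathcal B$ is *prevalent* if some compactly supported probability measure gives full mass to each of its translates [12]. This is the usual meaning of "almost every" in infinite dimensions. Prevalent sets are dense, and in finite dimensions they are exactly the Borel sets of full Lebesgue measure.

**Theorem 1.** *If $k\ge7d\beta$, then almost every $\varphi\in\mathcal B$ is product complete with exponent $\gamma=4d/k$, for $\Theta=\mathbb T^d$ and hence for every $\Theta$.*

Let $\sigma^2$ be the error variance. On $\mathbb R\oplus L^2\oplus L^2$, and for $0<\rho\le1$, define
$$V(x)=(1,x,x^2+\sigma^2),\qquad \Gamma=\mathrm E\,V(X)\otimes V(X),\qquad \Delta(x)=\rho\,\|(\Gamma+\rho^2I)^{-1/2}V(x)\|.\tag{2.3}$$
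The operator $\Gamma$ involves only two time points at once. The next result shows that $\Delta$ nevertheless behaves like a distance to the manifold.

**Proposition 1.** *Assume (A2) and (A3) of Appendix A.*

*(a) For all $\theta\in\mathbb T^d$, $\Delta(\varphi(\theta))\le C\{\rho^{2k/(2k+d)}+\operatorname{dist}(\theta,\Theta)^k\}$.*

*(b) Assume also product completeness (B1), with $\gamma<1$. Let $x\in\mathcal X$ satisfy $\Delta(x)\le\tau\rho$, where $\tau\ge1$, and suppose that*
$$\delta=\tau^2\rho^{\,1-\gamma-(d+2)/(2k)}\le1.$$
*Then there is $\theta_x\in\mathbb T^d$ with $\|x-\varphi(\theta_x)\|\le C\delta$ and $\operatorname{dist}(\theta_x,\Theta)\le C\delta^{1/k}$.*

## 3. Estimating the manifold from pairs of measurements

The data are the times $T_{ij}$ and the values
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,2.$$

### 3.1. The level set estimate

Put
$$\kappa=\frac{\beta}{4\beta+1},\qquad J=\lceil n^{1/(4\beta+1)}\rceil,\qquad \rho=n^{-\kappa}\log n.$$
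Let $\mathbf u(t)$ be the vector of the first $J$ orthonormal Legendre polynomials on $[0,1]$. Let $\Pi=\Pi_J$ be the projection onto their span, which we identify with $\mathbb R^J$. With $v_{ij}=(1,\,Y_{ij}\mathbf u(T_{ij}),\,Y_{ij}^2\mathbf u(T_{ij}))$, set
$$\hat\Gamma=\frac1{2n}\sum_i(v_{i1}v_{i2}^T+v_{i2}v_{i1}^T)\,1\{|v_{i1}||v_{i2}|\le\sqrt{nJ}\},$$
$$\hat\mu=\frac1n\sum_iY_{i1}\mathbf u(T_{i1}),\qquad \hat\sigma^2=\frac1n\sum_i\{Y_{i1}^2-Y_{i1}Y_{i2}\mathbf u(T_{i1})^T\mathbf u(T_{i2})\}.$$
Writing $\hat V(x)=(1,\Pi x,\Pi(x^2+\hat\sigma^2))$, we define
$$\hat\Delta(x)=\rho\,|(\hat\Gamma+\rho^2I)^{-1/2}\hat V(x)|,\qquad \hat{\mathcal M}=\{x\in\mathcal X:\hat\Delta(x)\le\rho^{1-d/(2k)}\}.\tag{3.1}$$
Evaluating $\hat\Delta$ requires inverting one matrix of order $2J+1$. No curve is reconstructed and no deconvolution is performed.

### 3.2. Distribution, distances and coordinates

Let $\hat P$ be any finitely supported probability measure on $\hat{\mathcal M}$ whose mean curve is within $\rho$ of $\hat\mu$. For the geometry we use a larger level set,
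$$\hat{\mathcal M}^+=\{x\in\mathcal X:\hat\Delta(x)\le\rho^{1-\omega}\},\qquad \omega=\gamma+3d/k.$$
For $x,y\in\hat{\mathcal M}$, let $\hat d(x,y)$ be the infimum of lengths of paths from $x$ to $y$ in $\hat{\mathcal M}^+$. Paths in a thickened manifold estimate were used for this purpose in [1].

In the isometric case, let $\hat\psi:\hat{\mathcal M}\to\mathbb R^d$ minimize
$$\sup_{x,y\in\hat{\mathcal M}}\big|\,|\hat\psi(x)-\hat\psi(y)|-\hat d(x,y)\big|,$$
and let $\hat\varphi(z)$ minimize $|\hat\psi(x)-z|$ over $x\in\hat{\mathcal M}$. Both minima need only be attained to within $\rho$. We obtain $\hat\mu^{\mathcal M}$ and $\hat X^{\mathcal M}_{j,\alpha}$ from (2.1), using $\hat\varphi$ and the mean and covariance of $\hat\psi$ under $\hat P$. When one of these objects is undefined, it is given an arbitrary value.

## 4. Asymptotic properties

In Theorems 2 and 3, the bounds hold on one event whose probability tends to one, uniformly over all models that satisfy the assumptions with the same constants. We write $W_1$ for the Wasserstein distance based on the $L^2$ norm.

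**Theorem 2.** *Assume (A1)–(A3) and (B1), with $\omega<1$. Then*
$$\mathcal S\subset\hat{\mathcal M},\qquad \sup_{x\in\hat{\mathcal M}}\operatorname{dist}(x,\mathcal M)\le Cn^{-\kappa(1-\omega)},\tag{4.1}$$
$$\sup_{x\in\hat{\mathcal M}}\operatorname{dist}(x,\mathcal S)+W_1(\hat P,P)\le Cn^{-\kappa(1-\omega)/k}.\tag{4.2}$$

For closed manifolds, (4.1) bounds the Hausdorff distance. If $\mathcal S$ has a boundary, the estimate may extend past it along $\mathcal M$, by at most the amount in (4.2). Theorems 1 and 2 together give the main result.

**Corollary 1.** *Let $k>7d\beta$. For almost every $\varphi\in\mathcal B$, and for all latent and error laws such that (A1)–(A3) hold, $\hat{\mathcal M}$ contains $\mathcal S$ with probability tending to one, and*
$$\sup_{x\in\hat{\mathcal M}}\operatorname{dist}(x,\mathcal M)=O_p\Big(n^{-\frac{\beta}{4\beta+1}\left(1-\frac{7d}{k}\right)}\Big).$$

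The next theorem includes uniform convergence of the representation map, which is a hypothesis in [6].

**Theorem 3.** *Assume (A1)–(A3), (B1) and (B2), with $\omega<1/3$, and put $a_n=n^{-\kappa(1-3\omega)}$. In the closed case and in the isometric case,*
$$\sup_{x,y\in\mathcal S}|\hat d(x,y)-d_g(x,y)|\le Ca_n.$$
*In the isometric case there is a rigid motion $\mathcal R$ of $\mathbb R^d$ such that*
$$\sup_{x\in\mathcal S}|\hat\psi(x)-\mathcal R\psi(x)|+\max_j|\hat\lambda_j-\lambda_j|+\|\hat\mu^{\mathcal M}-\mu^{\mathcal M}\|\le Ca_n.$$
*If also $\lambda_j$ is simple and $\boldsymbol\mu+\alpha\lambda_j^{1/2}\mathbf e_j\in\Theta$, then $\|\hat X^{\mathcal M}_{j,\alpha}-X^{\mathcal M}_{j,\alpha}\|\le Ca_n$ for a suitable sign of $\hat{\mathbf e}_j$. This last constant depends on the eigengap.*

For the lower bounds, the error of a set estimate $\tilde{\mathcal M}$ is the larger of $\sup_{x\in\mathcal S}\operatorname{dist}(x,\tilde{\mathcal M})$ and $\sup_{x\in\tilde{\mathcal M}}\operatorname{dist}(x,\mathcal M)$.

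**Theorem 4.** *Let $k\ge7d\beta$. Suppose that each curve is measured a fixed number $m$ of times, with errors known to be standard normal. Let $\mathcal P$ be the class of isometric models satisfying (A1)–(A3), (B1) and (B2), with $\gamma=4d/k$, with $A$ and $B$ large enough, and with $c_0$ small enough. For some $c>0$ and all large $n$, the following hold.*

*(a) Every estimate of the manifold, and every estimate of the manifold mean, has error at least*
$$c\,n^{-1/(4+1/\beta+2/k)}\ \ge\ c\,n^{-\kappa}$$
*with probability at least $c$ under some model in $\mathcal P$.*

*(b) If $m=1$, two models in $\mathcal P$ with different manifolds give the same distribution of the data.*

*(c) Over closed manifolds satisfying only (A1)–(A3) and (B2), every estimate of the manifold has error at least $c(\log n)^{-k}$ with probability at least $c$ under some model.*

The cross-sectional mean can be estimated at the rate $n^{-\beta/(2\beta+1)}$ [4]. Part (a) shows that the manifold mean is strictly harder. Part (c) shows that the exceptional set in Corollary 1 cannot be ignored when uniform rates are sought.

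## 5. Examples and further manifolds

### 5.1. Isometric manifolds

For $d\ge2$, isometry is itself a nongeneric property, so its compatibility with (2.2) needs comment. Let $k\ge7d\beta$. The proof of Theorem 1 constructs a map $W$ with $DW^*DW=c_W^2I$, whose frequencies in $t$ can be taken as high as we wish. Suppose that $\varphi_0$ is isometric and its curves are trigonometric polynomials of period one and bounded degree. Then
$$(1-c_W^2\zeta^2)^{1/2}\varphi_0+\zeta W$$
is isometric by orthogonality. By the same proof, it is almost surely product complete for all but countably many small $\zeta$. Thus arbitrarily small isometric perturbations of $\varphi_0$ are product complete, in every dimension.

### 5.2. Time warping and general noise

A specified family, such as a time warping model, need not be product complete. If more than two measurements are allowed, a weaker condition is both necessary and sufficient for a polynomial rate.

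A *polynomial of degree $q$* is a map $x\mapsto\langle h,(1,x)^{\otimes q}\rangle$, and we call $\|h\|$ its norm. We say that $(\mathrm P_q)$ holds if there are finite $A$ and $\gamma$ with the following property. For each $g$ in the unit ball of $C^k$ and each $\eta\in(0,1]$, some polynomial $H$ of degree $q$ and norm at most $A\eta^{-\gamma}$ satisfies $\sup_\Theta|H\circ\varphi-g|\le\eta$.

Here we allow the general noise of (A1′), which covers heteroscedastic and binary responses. An estimate $\tilde P$ has a *polynomial rate* if $\mathrm EW_1(\tilde P,P)\le Cn^{-c}$ for some $c>0$. The bound is required uniformly over this noise and over all $Q$ on $\Theta$ that dominate half the uniform law.

**Theorem 5.** *Fix $\varphi$ and $\Theta$ satisfying (A2) and (B2).*

*(a) If $(\mathrm P_q)$ holds, then an estimate that uses $4q$ measurements per curve, and depends only on $q$, $B$ and $\beta$, has a polynomial rate.*

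*(b) If some estimate that uses $q$ measurements per curve has a polynomial rate, even one that is given $\varphi$, then $(\mathrm P_q)$ holds.*

For the existence of a polynomial rate, ignorance of the manifold therefore costs at most a factor of four in the number of measurements.

**Proposition 2.** *Let $I_1,\dots,I_d$ be disjoint open subintervals of $(0,1)$, and let $\Theta\subset\prod_jI_j$. Suppose that for some integer $a$ and every $\theta\in\Theta$, the distribution $\partial_t^a\varphi(\theta,\cdot)$ equals, on $I_j$, a point mass $c_j(\theta)$ at $\theta_j$ plus a function with uniformly bounded supremum and variation. If the $c_j$ are Lipschitz and do not vanish on $\Theta$, then $(\mathrm P_{2d})$ holds.*

An example is $X=\mu\circ h_\theta$. Here $\mu$ is a spline with $d$ simple knots and degree $a-1\ge\max(k,\beta)$, and $h_\theta$ is any smooth family of increasing diffeomorphisms that sends $\theta_j$ to the $j$th knot. In this case $c_j(\theta)$ is the $j$th jump of $\mu^{(a-1)}$ multiplied by $h_\theta'(\theta_j)^{a-1}$. The law of such warped curves can be estimated at a polynomial rate from $8d$ measurements each, with template and warping family unknown.

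## 6. Discussion

For almost every manifold with $k>7d\beta$, the nonlinear structure can be recovered from the same data as the covariance function. This concerns the population. The coordinates of an individual subject are still not consistently estimable from two noisy values.

Our bounds leave a gap of order $d/k$ in the exponent, and we have not determined the exact minimax rate for finite $k$. Theorem 1 makes no claim when $k<7d\beta$, and prevalence does not decide whether a specified parametric family is product complete. The thresholds use the smoothness constants and an upper bound for $\gamma$. Finally, while (3.1) is explicit, we do not give efficient algorithms for the steps in Section 3.2.

## Appendix A: Assumptions

The constants $A$, $B\ge1$ and $0<c_0\le1/2$ are fixed.

**(A1)** The curves, times and errors are mutually independent. The $X_i$ have law $P$ and the $T_{ij}$ are uniform on $[0,1]$. The errors have a common law with mean zero and fourth moment at most $B$.

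**(A1′)** Subjects are i.i.d. Given $X_i$, the pairs $(T_{ij},Y_{ij})$ are independent and the times are uniform. Also $\mathrm E(Y_{ij}\mid X_i,T_{ij})=X_i(T_{ij})$ and $\mathrm E(Y_{ij}^2\mid X_i,T_{ij})\le B^2$.

**(A2)** $\|\varphi\|_{\mathcal B}\le B$. The set $\Theta$ is $\mathbb T^d$, or a compact convex subset of $[-1,1]^d$ that contains a ball of radius $c_0$. Its open $c_0$-neighborhood is $U$.

**(A3)** $Q$ is supported on $\Theta$ and dominates $c_0$ times Lebesgue measure there.

**(B1)** $\varphi$ is product complete with constant $A$ and exponent $\gamma\ge0$.

**(B2)** $\|\varphi(\theta)-\varphi(\theta')\|\ge c_0\operatorname{dist}(\theta,\theta')$ for $\theta,\theta'\in U$.

## Appendix B: Proofs

Constants $C$ and $c$ may change from line to line. For $\nu\in\mathbb Z^d$, let $e_\nu(\theta)=\exp(i\nu\cdot\theta)$ and $\langle\nu\rangle=1+|\nu|$.

We use the following standard form of Jackson's theorem. Multiplying the Fourier coefficients of $g$ by a smooth cutoff gives $g_r=\sum_{|\nu|\le r}c_\nu e_\nu$ with
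$$\|g-g_r\|_\infty\le Cr^{-k}\|g\|_{C^k},\qquad \sum_\nu|c_\nu|\langle\nu\rangle^k\le Cr^{d/2}\|g\|_{C^k}.\tag{B.1}$$
The second bound follows from Parseval and Cauchy–Schwarz. For bounded Lipschitz $g$, possibly with values in $L^2$, the error is $O(1/r)$ and the coefficients are bounded.

**Lemma 1.** *Let $r\ge1$, $a\ge0$ and $0\le\eta\le C/r$. Suppose that complex numbers $z_\nu$ satisfy $z_0=1$, $z_{-\nu}=\bar z_\nu$ and*
$$|z_{\nu+\nu'}-z_\nu z_{\nu'}|\le\eta\langle\nu\rangle^a\qquad(|\nu|\le r,\ |\nu'|=1).$$
*Then some $\theta\in\mathbb T^d$ satisfies $|z_\nu-e_\nu(\theta)|\le Cr\eta\langle\nu\rangle^a$ for all $|\nu|\le r$.*

*Proof.* Taking $\nu=-\nu'$ gives $\big||z_{\nu'}|-1\big|\le C\eta$. Let the coordinates of $\theta$ be the arguments of $z_{\nu'}$ at the standard basis vectors. The errors $D_\nu=|z_\nu-e_\nu(\theta)|$ then obey
$$D_{\nu+\nu'}\le(1+C\eta)D_\nu+C\eta\langle\nu\rangle^a.$$
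Iterate along a shortest lattice path from $0$ to $\nu$. It has at most $dr$ steps, $|\nu|$ increases along it, and $(1+C\eta)^{dr}\le C$. ∎

### B.1. Proof of Proposition 1

A linear functional of $V(y)$ has the form $H(y)=b_0+\int b_1y+\int b_2y^2$. Its norm is comparable to $\|H\|=|b_0|+\|b_1\|+\|b_2\|$. By duality, $\Delta(x)$ is comparable to
$$\sup_H\frac{\rho|H(x)|}{\|H\|_{L^2(P)}+\rho\|H\|}.\tag{B.2}$$

*(a)* Let $f=H\circ\varphi$, so that $\|f\|_{C^k}\le C\|H\|$. If $\operatorname{dist}(\theta,\Theta)\le s\le c_0$, then $\Theta$ contains a ball of radius $cs$ within distance $2s$ of $\theta$. Compare $f$ with its Taylor polynomial of degree $k-1$, and use equivalence of norms on polynomials together with (A3). This gives
$$|f(\theta)|\le C\big(s^{-d/2}\|f\|_{L^2(Q)}+s^k\|H\|\big).$$
Hence $\Delta(\varphi(\theta))\le C(\rho s^{-d/2}+s^k)$. Take $s=\max\{\rho^{2/(2k+d)},\operatorname{dist}(\theta,\Theta)\}$. If this exceeds $c_0$, the claim follows from $\Delta\le C$.

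*(b)* By (B.2), every complex $H$ satisfies
$$|H(x)|\le C\tau[H],\qquad\text{where } [H]=\sup_{\mathcal S}|H|+\rho\|H\|.\tag{B.3}$$
Put $\eta=\rho^{1-\gamma}$ and $r=\rho^{-1/k}$, so that $\delta=\tau^2\eta r^{1+d/2}$. We always apply (2.2) with tolerance $\rho$.

*Step 1: affine representatives.* In (2.2), take $g_2=1$ and fix $\theta'$. For each $g\in C^k$ this gives an affine functional $\ell_g$ with
$$\sup_\Theta|\ell_g\circ\varphi-g|+\rho\|\ell_g\|\le C\eta\|g\|_{C^k}.\tag{B.4}$$
Write $\ell_\nu$ for the representative of $e_\nu$, chosen so that $\ell_0=1$ and $\ell_{-\nu}=\bar\ell_\nu$. By (B.4) and (B.3), $|\ell_\nu|\le C\langle\nu\rangle^k$ on $\mathcal S$, and $|\ell_\nu(x)|\le C\tau\langle\nu\rangle^k$.

*Step 2: the numbers $\ell_\nu(x)$ are nearly multiplicative.* Fix $\nu$ and a lattice vector $\nu'$ with $|\nu'|=1$, and put $\eta_\nu=\eta\langle\nu\rangle^k$. Apply (2.2), after scaling, to the pair $e_\nu,e_{\nu'}$. The resulting $b$ has approximation error at most $C\eta_\nu$, and $\rho\|b\|\le C\eta_\nu$. Define
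$$R(y,y')=\int byy'-\tfrac12\{\ell_\nu(y)\ell_{\nu'}(y')+\ell_{\nu'}(y)\ell_\nu(y')\}.$$
This function is affine in each argument, and $|R|\le C\eta_\nu$ on $\mathcal S\times\mathcal S$. For $y\in\mathcal X$,
$$\|R(y,\cdot)\|=\|R(\cdot,y)\|\le B\|b\|+|\ell_\nu(y)|\,\|\ell_{\nu'}\|+|\ell_{\nu'}(y)|\,\|\ell_\nu\|.$$

We apply (B.3) to one argument at a time. For $y\in\mathcal S$ we have $[R(y,\cdot)]\le C\eta_\nu$, so $|R(y,x)|\le C\tau\eta_\nu$. Together with the norm bound at $y=x$, this gives $[R(\cdot,x)]\le C\tau\eta_\nu$. Hence $|R(x,x)|\le C\tau^2\eta_\nu$.

Next, the diagonal of (2.2) shows that $H(y)=\int by^2-\ell_{\nu+\nu'}(y)$ has $[H]\le C\eta_\nu$. Hence $|H(x)|\le C\tau\eta_\nu$. Subtracting,
$$|\ell_{\nu+\nu'}(x)-\ell_\nu(x)\ell_{\nu'}(x)|\le C\tau^2\eta\langle\nu\rangle^k.$$
Since $r\tau^2\eta\le\delta\le1$, Lemma 1 provides $\theta_x$ with
$$|\ell_\nu(x)-e_\nu(\theta_x)|\le Cr\tau^2\eta\langle\nu\rangle^k,\qquad|\nu|\le r.$$

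*Step 3: locating $x$.* Let $\|g\|_{C^k}\le1$, and put $\ell^*=\sum c_\nu\ell_\nu$ with the coefficients of (B.1). Then
$$|\ell^*(x)-g(\theta_x)|\le C\delta,\qquad \sup_\Theta|\ell^*\circ\varphi-g|+\rho\|\ell^*\|\le C\eta r^{d/2}.$$
Apply (B.3) to $\ell-\ell^*$. By scaling, every affine $\ell$ and every $g\in C^k$ satisfy
$$|\ell(x)-g(\theta_x)|\le C\tau\Big(\sup_\Theta|\ell\circ\varphi-g|+\rho\|\ell\|\Big)+C\delta\|g\|_{C^k}.\tag{B.5}$$

First take $\ell=\langle w,\cdot\rangle$ and $g=\langle w,\varphi\rangle$ with $\|w\|=1$. The supremum over $w$ gives $\|x-\varphi(\theta_x)\|\le C\delta$. Then take $\ell=0$, and let $g$ be a smooth bump at $\theta_x$ with radius $s=\min\{1,\operatorname{dist}(\theta_x,\Theta)\}$ and height $s^k$. This gives $s^k\le C\delta$. ∎

### B.2. Proof of Theorem 1

For fixed $A$, the set of $\varphi$ satisfying (2.2) is closed, because balls in $L^2$ are weakly compact. The set in the theorem is therefore Borel. We construct a random $W$, with values in a compact subset of $\mathcal B$, that has the following property. For each $\varphi_0\in\mathcal B$, almost surely $\varphi_0+\zeta W$ is product complete for all but countably many real $\zeta$. The law of $\zeta W$, with $\zeta$ independent and uniform on $[0,1]$, then establishes prevalence.

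*Step 1: the perturbation.* Enumerate $\mathbb Z^d$ as $\nu_1,\nu_2,\dots$ in order of nondecreasing length. Put
$$f_l=\langle\nu_l\rangle^{-k}e_{\nu_l},\qquad w_l=\langle\nu_l\rangle^{-6d/5}\asymp l^{-6/5},\qquad p=\frac k{d\beta}\ge7.$$
Let $\mathbb H$ be $H^k(\mathbb T^d)$, normed so that $(f_l)$ is an orthonormal basis. Let the $N_l$ be independent, with $N_l$ uniform on the multiples of $\beta+1$ in $[Kl^p,2Kl^p]$. Define
$$W(\theta,t)=2\operatorname{Re}\sum_lw_lf_l(\theta)e^{2\pi iN_lt}.$$
The $l$th term takes finitely many values and has $\mathcal B$-norm at most $Cw_l$. Thus $W$ ranges over a compact set.

We use a random Sidon set argument in the manner of [8]. Let $\Omega$ be the event that
$$N_l+N_m=\pm N_j\pm N_{j'}$$
holds only when both signs are plus and $\{j,j'\}=\{l,m\}$. Every other such equation is a nontrivial linear relation. After cancellation, there are $O(m^3)$ distinct relations with largest index $m$, and each has probability $O(K^{-1}m^{-p})$. Hence $\Pr(\Omega)>0$ for large $K$. The law of $W$ that we use is the conditional law given $\Omega$. The expectations below are unconditional, and their almost sure consequences persist under conditioning.

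On $\Omega$ the $N_l$ are distinct. Therefore $DW^*DW=2\sum_lw_l^2\langle\nu_l\rangle^{-2k}\nu_l\nu_l^T$, which is a multiple of $I$ by symmetry.

*Step 2: test functions.* Let $\chi(t)=c\sin^{2\beta}(\pi t)$, normalized so that $\int\chi=1$. It is a trigonometric polynomial of degree $\beta$, so $\int\chi(t)e^{2\pi iNt}dt=0$ for nonzero multiples $N$ of $\beta+1$.

The symmetric part of $\mathbb H\otimes\mathbb H$ has the orthogonal basis
$$F_{ll}=f_l\otimes f_l,\qquad F_{lm}=f_l\otimes f_m+f_m\otimes f_l\quad(l<m).$$
For $\varphi=\varphi_0+\zeta W$ and $l\le m$, define
$$b_{lm}(t)=\frac{\chi(t)e^{-2\pi i(N_l+N_m)t}}{w_lw_m},\qquad \mathcal A(\zeta)F_{lm}=\int b_{lm}(t)\,\varphi(\cdot,t)\otimes\varphi(\cdot,t)\,dt.$$
On $\Omega$, the term involving $W\otimes W$ equals $\zeta^2F_{lm}$.

Let $a_N=\int\chi(t)e^{-2\pi iNt}\varphi_0(\cdot,t)\,dt$. By Parseval, $\sum_N\|a_N\|_{\mathbb H}^2<\infty$. If an index $N$ is an injective function of $N_m$ when the other frequencies are fixed, it follows that
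$$\mathrm E\|a_N\|_{\mathbb H}^2\le Cm^{-p}.\tag{B.6}$$
In particular, $\mathcal Kf_l=a_{N_l}/w_l$ almost surely defines a Hilbert–Schmidt operator on $\mathbb H$. Now
$$\int b_{lm}\,\varphi_0\otimes W\,dt=\frac1{w_lw_m}\sum_jw_j\big(a_{N_l+N_m-N_j}\otimes f_j+a_{N_l+N_m+N_j}\otimes\bar f_j\big).$$
The terms of the first kind with $j\in\{l,m\}$ sum to $(\mathcal K\otimes I)F_{lm}$. The bound (B.6) applies to all the others. By orthogonality, their sum has expected squared norm at most $C(lm)^{12/5}m^{-p}$.

The term $W\otimes\varphi_0$ is treated symmetrically. The bound $C(lm)^{12/5}m^{-p}$ also holds for $\int b_{lm}\varphi_0\otimes\varphi_0\,dt$, by Parseval in $\mathbb H\otimes\mathbb H$. Since
$$\sum_{l\le m}(lm)^{12/5}m^{-p}\le C\sum_mm^{29/5-7}<\infty,$$
we have, almost surely on $\Omega$,
$$\mathcal A(\zeta)=(\zeta I+\mathcal K)\otimes(\zeta I+\mathcal K)+\zeta\mathcal K_1+\mathcal K_2.$$
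Here $\mathcal K_1$ and $\mathcal K_2$ are Hilbert–Schmidt and do not depend on $\zeta$. The operator $-\mathcal K\otimes\mathcal K$ has been included in $\mathcal K_2$.

*Step 3: inversion.* The first summand is invertible for complex $\zeta$ outside a countable compact set, whose complement is connected. The whole operator is invertible for large $|\zeta|$, since $\zeta^{-2}\mathcal A(\zeta)\to I$.

The analytic Fredholm theorem [16, Theorem VI.14] concerns an analytic family of compact perturbations of the identity on a connected open set. It states that the family is either nowhere invertible or invertible off a discrete set. After factoring out the first summand, it shows that $\mathcal A(\zeta)$ is invertible for all but countably many $\zeta$. Fix such a real $\zeta$.

*Step 4: truncation.* The target function in (2.2) has bounded norm in $\mathbb H\otimes\mathbb H$. It therefore equals $\sum h_{lm}\mathcal A(\zeta)F_{lm}$ with $\sum|h_{lm}|^2\le C$. The series converges uniformly because $k>d/2$. Let $b=\sum_{l\le m\le R}h_{lm}b_{lm}$. The frequencies $N_l+N_m$ are distinct, so $\|b\|\le CR^{12/5}$.

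The space $H^\beta$ is an algebra, and $\chi$ vanishes to order $2\beta$ at the endpoints. Hence $\chi\varphi(\theta)\varphi(\theta')$ is bounded in the periodic Sobolev space of order $\beta$, uniformly in $\theta,\theta'$. By Cauchy–Schwarz, the omitted terms contribute at most
$$C\sup_{m>R}m^{12/5}N_m^{-\beta}\le CR^{12/5-k/d}.$$
Thus (2.2) holds with exponent $(12/5)/(k/d-12/5)$, which is at most $4d/k$. ∎

### B.3. Proof of Theorem 2

Extend $\Pi$ componentwise to $\mathbb R\oplus L^2\oplus L^2$. Given $X_i$, the vectors $v_{i1}$ and $v_{i2}$ are independent. Each has mean $\Pi V(X_i)$ and second moment matrix at most $CI$. Therefore $\Xi=(v_{i1}v_{i2}^T+v_{i2}v_{i1}^T)/2$ has mean $\Pi\Gamma\Pi$, and
$$\|\mathrm E\Xi^2\|\le CJ,\qquad \mathrm E|v_{i1}|^2|v_{i2}|^2\le CJ^2,\qquad \mathrm E(h^T\Xi h)^2\le C\quad(|h|=1).$$
By the inequalities of Markov and Cauchy–Schwarz, truncation changes the mean by at most $C\sqrt{J/n}$ in operator norm.

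We use the matrix Bernstein inequality [19] in the following form. Take $n$ i.i.d. symmetric matrices of order at most $n$, with norm at most $L$ and second moment of norm at most $v$. With probability at least $1-1/n$, their average is within $C(\sqrt{v\log n/n}+L\log n/n)$ of its mean. Here this gives
$$\|\hat\Gamma-\Pi\Gamma\Pi\|\le C\sqrt{J/n}\,\log n=o(\rho^2).$$

Polynomial approximation and the algebra property give $\|V(x)-\Pi V(x)\|\le CJ^{-\beta}=o(\rho)$ on $\mathcal X$. Both $\hat\mu$ and $\hat\sigma^2$ have bias $O(J^{-\beta})$ and variance $O(J/n)$. Hence the event
$$\|\hat\Gamma-\Pi\Gamma\Pi\|\le\rho^2/2,\qquad\|\hat\mu-\mathrm EX\|\le\rho/2,\qquad|\hat\sigma^2-\sigma^2|\le\rho$$
has probability tending to one. We work on this event, with $n$ large.

Extend $\hat\Gamma$ by zero. The quadratic forms of $\Gamma+\rho^2I$, $\Pi\Gamma\Pi+\rho^2I$ and $\hat\Gamma+\rho^2I$ are then within constant factors of one another. Also $\|\hat V(x)-V(x)\|\le2\rho$. It follows that
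$$\hat\Delta\le C(\Delta+\rho)\quad\text{and}\quad\Delta\le C(\hat\Delta+\rho)\qquad\text{on }\mathcal X.\tag{B.7}$$
Since $2k/(2k+d)>1-d/(2k)$, Proposition 1(a) gives $\mathcal S\subset\hat{\mathcal M}$. In particular, $\hat P$ exists.

Proposition 1(b) applies to each $x\in\hat{\mathcal M}$, with $\tau=C\rho^{-d/(2k)}$ and with $\delta$ of order
$$\delta_1=\rho^{\,1-\gamma-(3d+2)/(2k)}.$$
This exponent is strictly larger than $1-\omega$, so $\delta_1\le Cn^{-\kappa(1-\omega)}$. This proves (4.1) and the first part of (4.2).

Taking $\ell=\ell_g$ in (B.5) gives $|\ell_g(x)-g(\theta_x)|\le C\delta_1\|g\|_{C^k}$ on $\hat{\mathcal M}$. The mean curves of $\hat P$ and $P$ differ by at most $2\rho$. Hence, by (B.4),
$$\Big|\int g(\theta_x)\,d\hat P(x)-\int g\,dQ\Big|\le C\delta_1\|g\|_{C^k}.\tag{B.8}$$
For $g$ with Lipschitz constant one, mollification at scale $s$ bounds the left side by $C(s+\delta_1s^{1-k})$. Take $s=\delta_1^{1/k}$. Since $\varphi$ is Lipschitz and $\|x-\varphi(\theta_x)\|\le C\delta_1$, Kantorovich duality gives the bound on $W_1$. ∎

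### B.4. Proof of Theorem 3

On $\hat{\mathcal M}^+$, Proposition 1(b) applies with $\tau=C\rho^{-\omega}$ and with $\delta$ of order
$$\delta_2=\rho^{\,1-2\omega-\gamma-(d+2)/(2k)}\le Ca_n.$$
For $x\in\hat{\mathcal M}$ we keep the points $\theta_x$ from the preceding proof. We first show that
$$|\hat d(x,y)-d_g(\varphi(\theta_x),\varphi(\theta_y))|\le C\delta_2,\qquad x,y\in\hat{\mathcal M}.\tag{B.9}$$

*Upper bound.* Join $x$ to $\varphi(\theta_x)$ by a segment, follow a shortest path in $\mathcal M$ to $\varphi(\theta_y)$, and finish with a segment to $y$. In the isometric case, convexity keeps the parameters of the middle part within $C\delta_1^{1/k}$ of $\Theta$. The function $\Delta$ is $C$-Lipschitz on $\mathcal X$. By Proposition 1(a) and (B.7), $\hat\Delta\le C\delta_1\le\rho^{1-\omega}$ along the whole path, so the path lies in $\hat{\mathcal M}^+$.

*Lower bound.* Let $z\in\hat{\mathcal M}^+$. By (B2), all minimizers of $\|z-\varphi(\theta)\|^2/2$ over $U$ lie in a ball of radius $C\delta_2$ about $\theta_z$. On this ball the Hessian is $D\varphi^*D\varphi+O(\delta_2)$, which is positive definite. The minimizer $\pi(z)$ is therefore unique.

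Apply the implicit function theorem to $D\varphi(\theta)^*(z-\varphi(\theta))=0$. It shows that $\varphi\circ\pi$ is continuously differentiable near $z$, with derivative
$$D\varphi\,\{D\varphi^*D\varphi+O(\delta_2)\}^{-1}D\varphi^*.$$
This operator has norm at most $1+C\delta_2$. A path in $\hat{\mathcal M}^+$ thus projects to a path in $\mathcal M$ that is longer by at most this factor. The distances in question are bounded, so (B.9) follows. For $x\in\mathcal S$, (B2) puts $\theta_x$ within $C\delta_1$ of the true parameter. This proves the first assertion.

*Coordinates.* In the isometric case, (B.9) makes $x\mapsto\theta_x$ a competitor for $\hat\psi$ with distortion $C\delta_2$. The pairwise distances of $\hat\psi(x)$ and of $\theta_x$ therefore agree to within $C\delta_2$.

Choose $x_0,\dots,x_d\in\mathcal S$ whose parameters form a regular simplex of side $c_0$. By polarization, the inner products of the vectors $\hat\psi(x)-\hat\psi(x_0)$ agree with those of $\theta_x-\theta_{x_0}$ to within $C\delta_2$. The Gram matrix for $x_1,\dots,x_d$ is uniformly nonsingular, so polar decomposition matches these $d$ vectors by an orthogonal map, with error $C\delta_2$. Inner products with them determine all the other vectors. Consequently, for some rigid motion $\mathcal R$,
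$$\sup_{x\in\hat{\mathcal M}}|\hat\psi(x)-\mathcal R\theta_x|\le C\delta_2.$$

Apply (B.8) to functions that equal the coordinates, or their products, on $U$. It shows that the mean and covariance of $\mathcal R^{-1}\hat\psi$ under $\hat P$ are within $C\delta_2$ of those of $Q$. Matrix perturbation bounds give the same order for the eigenvalues, which are bounded below by (A3), and for eigenvectors of simple eigenvalues.

Finally, suppose that $\theta\in\Theta$ and $|z-\mathcal R\theta|\le C\delta_2$. Since $\varphi(\theta)$ competes in the definition of $x=\hat\varphi(z)$, we get $|\theta_x-\theta|\le C\delta_2$. Hence $\|x-\varphi(\theta)\|\le C\delta_2$. Apply this to the parameters in (2.1). ∎

### B.5. Proof of Theorem 4

Fix a realization of $W$ on $\Omega$. Set
$$\varphi_0(\theta,t)=c\sin^\beta(2\pi t)\,W(\theta,2t)\,1\{t\le1/2\}.$$
This map belongs to $\mathcal B$. By the orthogonality property of $\chi$, it is isometric for a suitable $c$. It satisfies (B2) on the whole torus, because the first harmonics in $\theta$ occur as orthogonal components. Steps 2 and 4 of Section B.2, with $\mathcal A=I$, show that it is product complete with test functions supported in $[0,1/2]$. Let $Q$ be uniform on $\Theta=[-1,1]^d$.

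*(a)* Let $f$ be smooth, even and supported in $[-1,1]$, with $f(0)=1$ and $\int t^af(t)\,dt=0$ for $0\le a<k$. Put
$$\epsilon=n^{-1/(4+1/\beta+2/k)},\qquad r=\epsilon^{-1/k},\qquad M=\lfloor\epsilon^{-1/\beta}\rfloor.$$
Let $b_1,\dots,b_M$ be rescaled copies of a smooth bump, with unit norm and with disjoint supports of length $1/(2M)$ in $[1/2,1]$. For $\xi\in[-1,1]^M$ define
$$\varphi_\xi(\theta)=\varphi_0(S(\theta_1),\theta_2,\dots,\theta_d)+\epsilon f(r\theta_1)M^{-1/2}\sum_j\xi_jb_j.$$
Here $S$ is an odd diffeomorphism of the circle with $S'(t)=\{1-\epsilon^2r^2f'(rt)^2\}^{1/2}$ on $[-2,2]$. Since $\epsilon r^k=1$ and $\epsilon r\to0$, both $S$ and $S^{-1}$ can be taken bounded in $C^k$.

For $\xi\in\{\pm1\}^M$, the map $\varphi_\xi$ is isometric on $U$. It is bounded in $\mathcal B$ because $\epsilon M^\beta\le1$. It inherits (B1) and (B2) from its restriction to $t\le1/2$. These models therefore belong to $\mathcal P$, and their manifold means are
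$$\varphi_\xi(0)=\varphi_0(0)+\epsilon M^{-1/2}\sum_j\xi_jb_j.$$

Let $p_\xi(\mathbf t,y)$ be the density of the data from one subject, and let $\phi$ be the standard normal density on $\mathbb R^m$. Then $p_\xi\ge ce^{-C|y|}\phi(y)$, and
$$\partial_{\xi_j}p_\xi=\epsilon M^{-1/2}\sum_{l=1}^mb_j(t_l)\int f(r\theta_1)\Psi_l(\theta)\,dQ(\theta).$$
Here $\Psi_l$ is the derivative of the conditional normal density with respect to its $l$th mean. Its derivatives in $\theta_1$, up to order $k$, are bounded by $Ce^{C|y|}\phi(y)$. By Taylor's formula and the vanishing moments of $f$, the integral is at most $Cr^{-k-1}e^{C|y|}\phi(y)$ in absolute value. The Fisher information for $\xi_j$ is therefore at most
$$C\epsilon^2M^{-1}r^{-2k-2}\le C/n,$$
uniformly on $[-1,1]^M$. Hence neighboring vertices have squared Hellinger distance at most $C/n$.

By Assouad's lemma [20], any estimate of $\xi$ gets a fixed fraction of the signs wrong in expectation, under some vertex. It then does so with probability bounded below. This proves the claim for the mean.

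Given a set estimate with error $t$, select a point of it whose restriction to $[0,1/2]$ is nearly closest to $\varphi_0(0)$. By (B2) for $\varphi_0$, this point is within $Ct$ of $\varphi_\xi(0)$, up to an arbitrarily small selection error. The claim for the manifold follows.

*(b)* Use the same construction with fixed large $r$, with $\epsilon=r^{-k}$ and $M=1$, and with $f$ odd and nonzero. The two signs give different manifolds. For $t\le1/2$ the curves coincide. For $t>1/2$ the laws of $X(t)$ coincide by the symmetry $\theta_1\mapsto-\theta_1$.

*(c)* We use an oscillating pair, as in [9]. Let $\theta$ be uniform on $\mathbb T^d$, and let $b_0,\dots,b_{2d}$ be fixed smooth orthonormal functions. With $r=\lceil\log n\rceil$, put
$$\varphi_\pm(\theta)=\sum_{j=1}^d(b_{2j-1}\cos\theta_j+b_{2j}\sin\theta_j)\pm r^{-k}b_0\cos(r\theta_1).$$
The two manifolds are at Hausdorff distance at least $cr^{-k}$. Odd powers of $\cos(r\theta_1)$ are orthogonal to trigonometric polynomials of degree less than $r$. Hence all mixed moments of $(X(t_1),\dots,X(t_m))$ of order at most $r$ agree under the two models. The Hermite expansion gives
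$$\int\frac{(p_+-p_-)^2}{\phi}\le4\sum_{j>r}\frac{(mB^2)^j}{j!}=o(n^{-2}).$$
The total variation distance between the laws of the full samples therefore tends to zero. ∎

### B.6. Proof of Theorem 5

*(a)* Average the tensors $\bigotimes_{j\le4q}(1,Y_{ij}\mathbf u(T_{ij}))$ over subjects. This estimates $\mathrm E(1,X)^{\otimes4q}$ with expected error $O(J^{2q}n^{-1/2}+J^{-\beta})$, which is $O(n^{-c})$ for $J=\lceil n^{1/(8q)}\rceil$. Let $\tilde P$ be a finitely supported law on $\mathcal X$ whose moment tensor is closest to this estimate, to within $1/n$. Let $\delta$ be the distance between the moment tensors of $\tilde P$ and $P$, plus $1/n$. Then $\mathrm E\delta\le Cn^{-c}$. It suffices to prove that $W_1(\tilde P,P)\le C\delta^{c}$ for small $\delta$.

Let $r$ be a large integer. By $(\mathrm P_q)$, for $|\nu|\le r+1$ there are polynomials $z_\nu$ of degree $q$ with $|z_\nu\circ\varphi-e_\nu|\le r^{-3d-3}$ on $\Theta$. Their norms are bounded by a fixed power of $r$. We take $z_0=1$ and $z_{-\nu}=\bar z_\nu$. Let $\sum_{|\nu|\le r}\varphi_\nu e_\nu$ be the Jackson approximation of $\varphi$, and put
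$$G_1=\sum_{|\nu|\le r,\,|\nu'|=1}|z_{\nu+\nu'}-z_\nu z_{\nu'}|^2,\qquad G_2(x)=\Big\|\Pi_rx-\sum_\nu\varphi_\nu z_\nu(x)\Big\|^2.$$
On $\mathcal S$ we have $G_1\le Cr^{-5d-6}$, $G_2\le Cr^{-2}$ and $|z_\nu|^2\le C$. All of these are polynomials of degree $4q$, with norms bounded by a fixed power of $r$. If $r\asymp\delta^{-c}$ with $c$ small, their $\tilde P$-means therefore obey the same bounds. Also $\int z_\nu\,d\tilde P=\int e_\nu\,dQ+O(r^{-d-1})$.

By Markov's inequality, $G_1\le r^{-3d-4}$ outside a set of $\tilde P$-measure $Cr^{-2d-2}$. For $x$ outside this set, Lemma 1 with $a=0$ gives $\theta_x$ with $|z_\nu(x)-e_\nu(\theta_x)|\le Cr^{-d-1}$. It follows that
$$\|x-\varphi(\theta_x)\|\le C/r+G_2(x)^{1/2}.$$
Put $\theta_x=0$ on the exceptional set. Then $\int\|x-\varphi(\theta_x)\|\,d\tilde P\le C/r$.

Using Cauchy–Schwarz on the exceptional set, the Fourier coefficients of the law of $\theta_x$ and of $Q$ differ by $O(r^{-d-1})$ for $|\nu|\le r$. Jackson approximation of Lipschitz functions now gives $W_1(\tilde P,P)\le C/r$.

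*(b)* Use responses in $\{\pm B\}$, with $\Pr(Y=y\mid X,T)=\{1+yX(T)/B^2\}/2$. For a signed measure $\Lambda$ on $\Theta$, put
$$t(\Lambda)=\Big\|\int(1,\varphi)^{\otimes q}\,d\Lambda\Big\|.$$
Suppose first that $\Lambda$ has mass zero and total variation $\|\Lambda\|\le1$. With $Q_0$ the uniform law, the measures $Q_\pm=\Lambda_\pm+(1-\|\Lambda\|/2)Q_0$ are admissible, and their difference is $\Lambda$. Expanding the product likelihood shows that their laws for one subject are within $Ct(\Lambda)$ in total variation.

Apply Le Cam's two-point bound with $n$ a small multiple of $1/t(\Lambda)$, letting $n\to\infty$ if $t(\Lambda)=0$. The assumed rate then forces $W_1(P_+,P_-)\le Ct(\Lambda)^c$, and we may take $c\le1$. By (B2),
$$\Big|\int g\,d\Lambda\Big|\le Ct(\Lambda)^c\qquad\text{whenever }\|g\|_{C^k}\le1.$$
The restriction to mass zero is removed by subtracting $\Lambda(\Theta)Q_0$, since $|\Lambda(\Theta)|\le t(\Lambda)$. By Young's inequality and homogeneity, every $\Lambda$ satisfies
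$$\Big|\int g\,d\Lambda\Big|\le\eta\|\Lambda\|+C\eta^{1-1/c}\,t(\Lambda).$$
The right side is the support function of the convex subset of $C(\Theta)$ formed by the sums $f+H\circ\varphi$, where $\|f\|_\infty\le\eta$ and $H$ is a polynomial of degree $q$ and norm at most $C\eta^{1-1/c}$. By the Hahn–Banach theorem, a real $g$ lies in the closure of this set. Treating real and imaginary parts separately gives $(\mathrm P_q)$. ∎

### B.7. Proof of Proposition 2

Let $\chi_j$ be smooth, compactly supported in $I_j$, and equal to one on the range of $\theta_j$. For $|N|\ge1$ put
$$\ell_{j,N}(x)=(-1)^a\int\{\chi_j(t)e^{iNt}\}^{(a)}x(t)\,dt.$$
This functional has norm $O(|N|^a)$. Fourier transforms of functions of bounded variation decay like $1/|N|$, so
$$\ell_{j,N}(\varphi(\theta))=c_j(\theta)e^{iN\theta_j}+O(1/|N|).$$
Write $c(\theta)=\prod_jc_j(\theta)^2$. For $|\nu|\le N/2$, the polynomial $\prod_j\ell_{j,N+\nu_j}\ell_{j,-N}$ has degree $2d$ and norm $O(N^{2da})$. At $\varphi(\theta)$ it equals $c(\theta)e_\nu(\theta)+O(1/N)$.

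Extend $g/c$ from $\Theta$ to a bounded Lipschitz function on the torus. Combine these polynomials using the coefficients of its Jackson approximation of degree $r$, with $N=2r^{d+1}$. The result approximates $g$ on $\Theta$ to within $O(1/r)$, and its norm is bounded by a fixed power of $r$. ∎
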